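# Sensitivity analysis of variational problems under pointwise semi-algebraic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimization of the Dirichlet integral, plus a smooth lower order term with bounded derivatives, over the maps in $H^1_0(\Omega;\mathbb R^m)$ with values in a closed convex semi-algebraic set containing the origin. Bonnans, Cominetti and Shapiro obtained a second order expansion for finite dimensional problems with second order regular constraints. We prove that it holds here at almost every value of a real parameter at which the optimal trajectory is Lipschitz stable, hence at almost every value if the lower order term is convex. Second order regularity, strict complementarity and regularity of the contact set are not assumed. The derivative of the solution solves an explicit linear problem with a curvature term. This covers the semi-definite obstacle problem. We also show that, after almost every linear perturbation from a suitable finite dimensional space, there is no gap between the second order optimality conditions. The main tool is a Sard theorem for capacity. Examples show that exceptional parameters do occur, and that our theorem for Lipschitz curves of bounded loads fails for general convex sets.

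**Key-words:** Sensitivity analysis, second order tangent sets, vector valued obstacle problems, semi-definite constraints, metric projection, Lipschitz stratification, capacity.

**AMS subject classifications:** 49K40, 49J40, 90C31, 90C22, 14P10.

## 1 Introduction

This paper is concerned with the dependence on a real parameter $t$ of the optimal value $v(t)$ and the optimal solutions $u_t$ of
$$
(P_t)\qquad \operatorname*{Min}_{z\in H^1_0(\Omega;\mathbb R^m)} J(z,t):=\int_\Omega \Big(\tfrac12|\nabla z|^2+F(x,z,t)\Big)dx\quad\text{subject to } z(x)\in K \text{ a.e.}
$$
Here $\Omega\subset\mathbb R^n$ is open and bounded, and $K\subset\mathbb R^m$ is closed, convex and contains $0$. The integrand $F$ satisfies the smoothness and boundedness assumption (F) of section 2.1. It need not be convex.

Two classical theories bear on this question. Mignot [15] and Haraux [13] computed the derivative of $u_t$ for polyhedric feasible sets, which have no curvature (see [20, 21] for vector valued constraints). Bonnans, Cominetti and Shapiro [4] allowed curvature, for finitely many variables and second order regular constraints (see [5, 16] for later developments). They pointed to infinite dimensional problems as the main unsettled case.

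To transcribe their result, let $\mathcal K$ be the set of $K$-valued maps in $L^1$, let $\lambda_t\in L^\infty$ be the Lagrange multiplier, and let $C_t$ be the critical cone. The expected expansion is
$$
v(t+s)=v(t)+sD_tJ(u_t,t)+\tfrac12s^2\,v(Q_t)+o(s^2), \tag{1.1}
$$
where $v(Q_t)$ is the optimal value of
$$
(Q_t)\qquad \operatorname*{Min}_{h\in C_t}\ D^2J(u_t,t)(h,1)^2-\sigma\big(\lambda_t,T^2_{\mathcal K}(u_t,h)\big).
$$
The last term, called the sigma term, is the support function of a second order tangent set. The expansion can fail.

EXAMPLE. Let $K=\{(a,b,c): b\ge|a|^{3/2},\ c\ge|b|^{4/3}\}$ and $F=c-ta$. Then $u_0=0$, and the critical directions at $t=0$ satisfy $h_3=0$. Suppose that the second order tangent set in such a direction is nonempty. Then, for a.e. $x$, the set $K$ contains points $sh(x)+O(s^2)$ with $s>0$ arbitrarily small. This forces $h_2=0$ and then $h_1=0$, so $v(Q_0)=0$. On the other hand, for $\phi\in C_c^\infty(\Omega)$ the feasible path $(s\phi,|s\phi|^{3/2},s^2\phi^2)$ gives
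$$
v(s)\le s^2\int_\Omega\big(\tfrac12|\nabla\phi|^2+\phi^2-\phi\big)dx+o(s^2).
$$
The integral is negative for suitable $\phi$. Thus (1.1) is false at $t=0$.

Our main result is that such parameters are negligible in every family $(P_t)$, provided $K$ is semi-algebraic.

- **Expansion (Theorem 5.2).** Formula (1.1) holds at almost every $t$ at which $u_t$ is Lipschitz stable. The derivative $\dot u_t$ minimizes an explicit quadratic functional over an explicit linear space.
- **Metric projection (Theorem 5.1).** A corresponding formula gives the derivative of the projection onto the feasible set, almost everywhere along any curve of bounded loads that is Lipschitz in $H^{-1}$.
- **Optimality conditions (Theorem 6.1).** After almost every linear perturbation from a suitable finite dimensional space, the second order necessary condition with the sigma term is also sufficient, and it implies quadratic growth.

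The admissible sets include the semi-definite cone, its affine sections and their closed projections, hyperbolicity cones, and the copositive and completely positive cones. We do require that the principal part of $J$ be the Dirichlet integral and that $K$ be independent of $x$ and $t$. Convexity of $K$ alone does not suffice for Theorem 5.1 (section 7.2).

A Lipschitz trajectory in a Hilbert space is differentiable almost everywhere, so the difficulty lies in identifying the derivative. Do [10] and Christof and Wachsmuth [8, 9] express derivatives and no-gap conditions through an abstract second subderivative, which has to be computed for each class of constraints. To our knowledge this has not been done in $H^1_0$ even for the semi-definite cone. The generic results for semi-algebraic programs [11] do not apply, since our feasible set is infinite dimensional.

We use upper and lower estimates, as in [4], and join them by a density argument in the spirit of polyhedricity [5, 13, 15]. The dense set of directions is built from the Lipschitz stratifications of Mostowski [17] and Parusiński [18], together with translations in $x$. In finite dimensional tame optimization one uses the fact that a curve is tangent to the strata at almost all times (see [3]). This is not enough here, because $u_t$ can cross a stratum along a moving set of measure zero and positive capacity. Theorem 3.1 shows that translations account for all such crossings.

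## 2 Preliminaries

In this section we fix the notation, construct the multiplier, and describe the geometry of $K$.

### 2.1 Basic notation

The space $V=H^1_0(\Omega;\mathbb R^m)$ carries the scalar product $(z,z')=\int\nabla z\cdot\nabla z'$ and the associated norm $\|\cdot\|$. The norms of $V^*$ and $L^p$ are $\|\cdot\|_*$ and $\|\cdot\|_p$. The feasible set is $\Phi=V\cap\mathcal K$. We write $T_K$ and $N_K$ for the tangent and normal cones of $K$, and $P_K$ for the Euclidean projection onto $K$. Since $P_K$ is nonexpansive and $P_K(0)=0$,
$$
P_K\circ z\in\Phi\quad\text{and}\quad\|P_K\circ z\|\le\|z\|,\qquad z\in V. \tag{2.1}
$$

Capacity is that of $H^1_0(\Omega)$. Sets of capacity zero are called *polar*, and "q.e." means outside a polar set. Elements of $V$ are identified with their quasi-continuous representatives. We use the following standard facts [1].

- **(C1)** $\operatorname{cap}\{|z|>\varepsilon\}\le\varepsilon^{-2}\|z\|^2$. Capacity is continuous along increasing unions. A convergent sequence in $V$ has a subsequence converging q.e.
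- **(C2)** An element of $H^1_0(\Omega)$ vanishing q.e. outside an open set $O\subset\Omega$ belongs to $H^1_0(O)$.
- **(C3)** For $n\ge2$, a compact nonpolar subset of $\Omega$ carries a probability measure of finite Newtonian energy (logarithmic if $n=2$).

The parameter ranges over a bounded open interval $I$. The assumption on the integrand is the following.

**(F)** $F(x,y,t)$ is measurable in $x$ and $C^2$ in $(y,t)\in\mathbb R^m\times I$. The gradient $F_y$ and all second derivatives in $(y,t)$ are bounded. The functions $F$ and $F_t$ are bounded on $\{y=0\}$.

For compact $K$, any $F$ of class $C^2$ on $\overline\Omega\times\mathbb R^m\times\overline I$ can be modified off $K$ so as to satisfy (F). We put $D_tJ=\int F_t$ and
$$
D^2J(u,t)(h,\tau)^2=\|h\|^2+\int_\Omega\big(F_{yy}(h,h)+2\tau F_{yt}\cdot h+\tau^2F_{tt}\big)dx,
$$
with the derivatives evaluated at $(x,u(x),t)$.

### 2.2 First order analysis

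For a load $f\in V^*$, let $S(f)$ be the minimizer of $\frac12\|z\|^2-\langle f,z\rangle$ over $\Phi$. Up to the Riesz isomorphism, $S$ is the metric projection onto $\Phi$, so it is nonexpansive. The next estimate is of a classical type (cf. [6]).

**Lemma 2.1** *Let $f\in L^\infty$, $u=S(f)$ and $\lambda:=f+\Delta u$. Then $\|\lambda\|_\infty\le\|f\|_\infty$ and $\lambda(x)\in N_K(u(x))$ a.e.*

**Proof.** Put $M=\|f\|_\infty$. By (2.1), $u$ minimizes $\frac12\|z\|^2-\langle f,z\rangle+M\int\operatorname{dist}(z,K)$ over all of $V$. Hence
$$
\langle\lambda,z-u\rangle\le M\int_\Omega\operatorname{dist}(z,K)\,dx\le M\|z-u\|_1,\qquad z\in V.
$$
This gives the bound. By density the first inequality extends to $z\in L^1$. Taking $z$ equal to a point of $K$ on a measurable set, and to $u$ elsewhere, gives the inclusion. ∎

The interior estimates for Poisson's equation [12, Theorems 3.9 and 8.8] apply to any $u\in V$ with $\Delta u\in L^\infty$. They give $u\in C^1(\Omega)\cap H^2_{\rm loc}(\Omega)$. Moreover, on each closed cube $\Omega'\subset\Omega$ of diameter at most $1/2$,
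$$
|u|+|\nabla u|\le c,\qquad|\nabla u(x)-\nabla u(x')|\le c\,|x-x'|\log\frac1{|x-x'|}, \tag{2.2}
$$
where $c$ depends only on $\Omega$, $\Omega'$ and a bound for $\|\Delta u\|_\infty$.

To a pair $(u,\lambda)$ as in Lemma 2.1 we associate
$$
\begin{aligned}
C&=\{h\in V:\ h(x)\in T_K(u(x))\text{ a.e.},\ \langle\lambda,h\rangle=0\},\\
T^2_{\mathcal K}(u,h)&=\Big\{w\in L^1:\ \int_\Omega\operatorname{dist}\big(u+sh+\tfrac12s^2w,K\big)dx=o(s^2),\ s\downarrow0\Big\},\\
\Sigma(h)&=-\sigma\big(\lambda,T^2_{\mathcal K}(u,h)\big)=\inf\{-\langle\lambda,w\rangle:\ w\in T^2_{\mathcal K}(u,h)\}.
\end{aligned}
$$
On $C$ the function $\Sigma$ takes values in $[0,+\infty]$. It is convex, because $\operatorname{dist}(\cdot,K)$ is convex.

An optimal solution $u$ of $(P_t)$ satisfies $u=S(f)$ with $f=-F_y(\cdot,u,t)\in L^\infty$. This defines the objects $\lambda_t$ and $C_t$ of the introduction. If $z_s=u+sh+o(s)$ in $V$, Taylor's formula and dominated convergence give
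$$
J(z_s,t+s\tau)=J(u,t)+s\tau D_tJ(u,t)+\langle\lambda,u-z_s\rangle+\tfrac12s^2D^2J(u,t)(h,\tau)^2+o(s^2). \tag{2.3}
$$

### 2.3 Stratifications and curvature

**Definition 2.1** *The set $K$ is Lipschitz stratified if the following two conditions hold.*

*(a) $K$ is a disjoint union of embedded $C^2$ submanifolds $Z_0,\dots,Z_m$, called strata, where $Z_j$ is empty or has dimension $j$. We write $T(y)$ for the tangent space at $y$ to the stratum containing $y$.*

*(b) There is a countable family $\mathcal X$ of bounded Lipschitz maps $K\to\mathbb R^m$ such that $\operatorname{span}\{X(y):X\in\mathcal X\}=T(y)$ for all $y\in K$.*

**Proposition 2.1** *If $K$ is semi-algebraic, then it is Lipschitz stratified.*

**Proof.** We use the existence theorem for Lipschitz stratifications, in its vector field form [18, section 1]. It states that a compact subanalytic set $Y$ has a finite filtration by closed sets $Y^j$ with two properties. First, $Y^j\setminus Y^{j-1}$ is empty or a smooth $j$-dimensional submanifold. Second, if $Y'$ is compact and $Y^{j-1}\subset Y'\subset Y^j$, then each Lipschitz vector field on $Y'$ tangent to the strata extends to such a field on $Y^j$.

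Let $\xi$ be tangent to $Y^j\setminus Y^{j-1}$ at $y$. The field equal to $0$ on $Y^{j-1}$ and to $\xi$ at $y$ therefore extends, step by step, to all of $Y$.

Take for $Y$ the closure of the image of $K$ under inverse stereographic projection. Pull back the strata and the fields, and multiply the fields by cutoff functions. Fields that span $T(y)$ at a point of $Z_j$ do so at nearby points of $Z_j$, so countably many suffice. ∎

This is the only use of semi-algebraicity in the paper. Near $y$, the stratum of $y$ consists of the points $y+\xi+\Theta(\xi)$, where $\Theta:T(y)\to T(y)^\perp$ is $C^2$ with $\Theta(0)=0$ and $D\Theta(0)=0$. Its second fundamental form is $A_y=D^2\Theta(0)$.

**Lemma 2.2** *Let $K$ be Lipschitz stratified, and let $y\in K$, $\nu\in N_K(y)$ and $\xi\in T(y)$.*

*(i) We have $\nu\perp T(y)$, $\nu\cdot A_y(\xi,\xi)\le0$ and $\operatorname{dist}(y+s\xi+\frac12s^2A_y(\xi,\xi),K)=o(s^2)$.*

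*(ii) If $s_k\to0$ and the points $y_k=y+s_k\xi+o(s_k)$ lie in the stratum of $y$, then $2\nu\cdot(y_k-y)/s_k^2\to\nu\cdot A_y(\xi,\xi)$.*

*(iii) If $X\in\mathcal X$ has Lipschitz constant $\ell$, then $|A_y(X(y),\xi)|\le\ell|\xi|$, and $\operatorname{dist}(y+sX(y),K)\le\ell|X(y)|s^2$ for all $s\in\mathbb R$.*

*(iv) If $u\in C^1\cap H^2_{\rm loc}$ takes values in $K$, then $\partial_iu\in T(u)$ and $|A_u(\partial_iu,\partial_ku)|\le|\partial_i\partial_ku|$ a.e.*

**Proof.** Assertions (i) and (ii) follow from Taylor's formula for $\Theta$.

At the point $y+s\xi+\Theta(s\xi)$, the component of $X$ in $T(y)^\perp$ equals $sA_y(\xi,X(y))+o(s)$. Its norm is at most $\ell|s||\xi|+o(s)$, which proves the first part of (iii). For the second part put $y'=P_K(y+sX(y))$ and $\eta=y+sX(y)-y'$. Then $\eta\in N_K(y')$, so $\eta\cdot X(y')=0$, and
$$
|\eta|^2=\eta\cdot(y-y')+s\,\eta\cdot(X(y)-X(y'))\le\ell|s||\eta||y-y'|\le\ell s^2|\eta||X(y)|.
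$$

For (iv), let $G$ be a $C^2$ submersion that locally defines a stratum. The first and second derivatives of $G(u)$ vanish a.e. on $\{G(u)=0\}$. At such points $\partial_iu\in T(u)$, and $A_u(\partial_iu,\partial_ku)$ is the component of $\partial_i\partial_ku$ in $T(u)^\perp$. ∎

For $K$ Lipschitz stratified and $(u,\lambda)$ as in Lemma 2.1, define
$$
E(x)=T(u(x))+\operatorname{span}\{\partial_1u(x),\dots,\partial_nu(x)\},\qquad x\in\Omega.
$$
By Lemma 2.2(iv), $E(x)=T(u(x))$ a.e. The two spaces may nevertheless differ on a nonpolar set. The *curvature form* and its domain are
$$
\kappa(h,k)=-\int_\Omega\lambda\cdot A_u(h,k)\,dx,\qquad
\mathcal E=\{h\in V:\ h(x)\in E(x)\text{ q.e.},\ \kappa(h,h)<\infty\}. \tag{2.4}
$$
We write $\kappa(h)=\kappa(h,h)$. Its integrand is nonnegative. By (C1) and Fatou's lemma, $\mathcal E$ is a Hilbert space for the norm $(\|h\|^2+\kappa(h))^{1/2}$.

## 3 Transversality of Lipschitzian trajectories

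The purpose of this section is to show that the derivative of a trajectory satisfies the pointwise condition in (2.4). The result is related to Dubovitskii's refinement of Sard's theorem, which bounds the size of the critical part of almost every level set (see [2]).

**Theorem 3.1** *Let $t\mapsto u_t$ be a Lipschitz map from $\mathbb R$ to $V$, constant near $\pm\infty$, with $\sup_t\|\Delta u_t\|_\infty<\infty$. Let $Z\subset\mathbb R^m$ be an embedded $C^2$ submanifold. Then, for a.e. $t$,*
$$
\dot u_t(x)\in T_{u_t(x)}Z+\operatorname{span}\{\partial_1u_t(x),\dots,\partial_nu_t(x)\}\quad\text{for q.e. }x\text{ with }u_t(x)\in Z. \tag{3.1}
$$

By (2.2), the function $u(t,x)=u_t(x)$ is jointly continuous. We need two lemmas. The first uses the maximal function in the manner of [14], and the second rests on a classical capacity test (cf. [7]).

**Lemma 3.1** *Under the assumptions of Theorem 3.1, for a.e. $t$ the classical derivative $\partial_tu(t,x)$ exists and equals $\dot u_t(x)$ for q.e. $x$.*

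**Proof.** The function $\nabla\dot u$ belongs to $L^2(\mathbb R\times\Omega)$. Put
$$
b_k(t,x)=\sup_{0<|s|<1/k}\Big|\frac1s\int_t^{t+s}\nabla\dot u(r,x)\,dr-\nabla\dot u(t,x)\Big|.
$$
By the Hardy–Littlewood and Lebesgue theorems in the variable $t$, we have $b_1\in L^2$ and $b_k\downarrow0$ a.e. Hence $\|b_k(t,\cdot)\|_2\to0$ for a.e. $t$.

Fix such a $t$ at which $\dot u_t$ exists. Let $d_k$ be the supremum of $|(u_{t+s}-u_t)/s-\dot u_t|$ over the rationals $s$ with $0<|s|<1/k$. The maximum over finitely many such $s$ lies in $H^1_0(\Omega)$, and its gradient is bounded by $b_k(t,\cdot)$. By (C1),
$$
\operatorname{cap}\{d_k>\varepsilon\}\le\varepsilon^{-2}\|b_k(t,\cdot)\|_2^2 .
$$
Thus $d_k\downarrow0$ q.e. Continuity of $u$ removes the restriction to rational $s$. ∎

**Lemma 3.2** *Let $\Omega'\subset\Omega$ be a closed cube of diameter at most $1/2$. Let $B\subset\mathbb R\times\Omega'$ be a bounded set such that*
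$$
|t-t'|\le c\,|x-x'|^2\log\frac1{|x-x'|}\qquad\text{for all }(t,x),(t',x')\in B, \tag{3.2}
$$
*the right side being $0$ for $x=x'$. Then $B_t=\{x:(t,x)\in B\}$ is polar for a.e. $t$.*

**Proof.** Passing to the closure, we may assume $B$ compact. For $k\ge1$, let $N_k(t)$ be the number of closed dyadic cubes of side $2^{-k}$ that meet $B_t$. By (3.2), the values of $t$ for which a given cube meets $B_t$ form a compact set of diameter $O(k4^{-k})$. There are $O(2^{nk})$ relevant cubes, so
$$
\int N_k(t)\,dt\le c'\,k\,2^{(n-2)k}. \tag{3.3}
$$

We claim that if $B_t$ is not polar, then
$$
e(t):=\sum_{k\ge1}\frac{2^{(n-2)k}}{N_k(t)}<\infty .
$$
For $n=1$ this follows from $N_k(t)\ge1$. For $n\ge2$, let $\pi$ be the measure on $B_t$ given by (C3). By the Cauchy–Schwarz inequality,
$$
(\pi\otimes\pi)\{|x-x'|\le\sqrt n\,2^{-k}\}\ge1/N_k(t).
$$
Multiplying by $2^{(n-2)k}$ and summing bounds $e(t)$ by a constant times the energy of $\pi$. This proves the claim.

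For $R<\infty$ let $I_R=\{t:e(t)\le R\}$, a bounded measurable set. Since $|I_R|^2\le\int_{I_R}N_k\int_{I_R}N_k^{-1}$, inequality (3.3) gives
$$
R\,|I_R|\ge\int_{I_R}e(t)\,dt\ge|I_R|^2\sum_{k\ge1}\frac1{c'k}.
$$
The series diverges, so $|I_R|=0$. ∎

**Proof of Theorem 3.1.** Let $\mathcal B$ be the set of $(t,x)$ such that $u(t,x)\in Z$ and $\partial_tu(t,x)$ exists but does not belong to the space in (3.1). By the two lemmas, it suffices to cover $\mathcal B$ by countably many sets as in Lemma 3.2.

For $(t,x)\in\mathcal B$ choose $\zeta=\zeta(t,x)$ orthogonal to that space, with $\zeta\cdot\partial_tu(t,x)=1$. Choose further:

- an integer $N\ge|\zeta|$ and a vector $p\in\mathbb Q^m$ with $|\partial_tu(t,x)-p|<1/(4N)$;
- a bounded open interval $I'\ni t$ with rational ends such that
$$
\Big|\frac{u(r,x)-u(t,x)}{r-t}-p\Big|\le\frac1{4N}\qquad\text{for } r\in I'\setminus\{t\};
$$
- a cube $\Omega'\ni x$ as in (2.2), and a compact set $Z'\subset Z$ containing $u(t,x)$, both from fixed countable covers.

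There are countably many possible data $(N,p,I',\Omega',Z')$. Let $(t,x)$ and $(t',x')$ have the same data, and put $\rho=|x-x'|$ and $\zeta=\zeta(t,x)$. The second condition at $(t',x')$ and the first at $(t,x)$ give
$$
\tfrac12|t'-t|\le|\zeta\cdot(u(t',x')-u(t,x'))|,\qquad|u(t',x')-u(t,x)|\le c\,(|t'-t|+\rho).
$$
Both $u(t,x)$ and $u(t',x')$ lie in $Z'$, and $\zeta$ is normal to $Z$ at $u(t,x)$. Hence
$$
|\zeta\cdot(u(t',x')-u(t,x))|\le c\,(|t'-t|+\rho)^2 .
$$
Since $\zeta$ is orthogonal to each $\partial_iu(t,x)$, estimate (2.2) gives
$$
|\zeta\cdot(u(t,x')-u(t,x))|\le c\,\rho^2\log(1/\rho).
$$
Altogether $|t'-t|\le c\,|t'-t|^2+c\,\rho^2\log(1/\rho)$, with $c$ depending only on the data. Subdividing $I'$ into intervals of length at most $1/(2c)$ yields (3.2). ∎

REMARK. The spatial derivatives cannot be omitted from (3.1). Take $n=1$ and $u_t(x)=\bar u(x-t)$ for small $t$, where $\bar u$ has compact support and equals $(x,\max(x,0)^2)$ near $0$. This trajectory runs along the boundary of the convex set $\{b\ge\max(a,0)^2\}$. At $x=t$ it crosses the stratum $Z=\{0\}$, with $\dot u_t(t)=(-1,0)$.

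## 4 Feasible paths and a density theorem

In this section $f\in L^\infty$ is fixed, and $(u,\lambda)$ is as in Lemma 2.1. The first lemma takes the place of a constraint qualification. It holds for every closed convex $K\ni0$.

**Lemma 4.1** *Let $h\in V$ and $w\in T^2_{\mathcal K}(u,h)$. There is a path $z_s\in\Phi$ such that, as $s\downarrow0$,*
$$
z_s=u+sh+o(s)\ \text{ in }V,\qquad z_s=u+sh+\tfrac12s^2w+o(s^2)\ \text{ in }L^1.
$$
*In particular, if $h\in C$, then $\langle\lambda,u-z_s\rangle=-\frac12s^2\langle\lambda,w\rangle+o(s^2)$.*

**Proof.** Choose $w_s\in V$ with $w_s\to w$ in $L^1$ and $s\|w_s\|\to0$. Put $p_s=u+sh+\frac12s^2w_s$ and $z_s=P_K\circ p_s$. Then $\|z_s-p_s\|_1=o(s^2)$, which gives the expansion in $L^1$. By (2.1),
$$
\|z_s-u\|^2-\|p_s-u\|^2\le-2(u,z_s-p_s)\le2\|\Delta u\|_\infty\|z_s-p_s\|_1=o(s^2).
$$
So $(z_s-u)/s$ converges to $h$ in $L^1$, and the upper limit of its norm in $V$ is at most $\|h\|$. It therefore converges in $V$. ∎

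For the rest of the section, $K$ is Lipschitz stratified. Let $\mathcal D$ be the linear span of the maps
$$
\phi\,X(u)\quad\text{and}\quad\phi\,\partial_iu,\qquad\phi\in C_c^\infty(\Omega),\ X\in\mathcal X,\ 1\le i\le n .
$$
Its elements are continuous, bounded and belong to $V$. For every $x\in\Omega$ we have $E(x)=\{h(x):h\in\mathcal D\}$.

**Lemma 4.2** *We have $\mathcal D\subset C\cap\mathcal E$, and $\Sigma(h)\le\kappa(h)$ for $h\in\mathcal D$.*

**Proof.** Let $h\in\mathcal D$. By Lemma 2.2, $h\in T(u)$ and $\lambda\cdot h=0$ a.e., and $w:=A_u(h,h)$ belongs to $L^2$. Hence $h\in C\cap\mathcal E$. It remains to show that $w\in T^2_{\mathcal K}(u,h)$.

We first check that $\|\operatorname{dist}(u+sh,K)\|_2=O(s^2)$. Since the distance is convex, it suffices to treat the generators of $\mathcal D$. For $\phi X(u)$ this is Lemma 2.2(iii). For $\phi\,\partial_iu$, let $a=\|\phi\|_\infty$. On the support of $\phi$, and for small $s$, convexity gives
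$$
\operatorname{dist}(u+s\phi\,\partial_iu,K)\le\max_\pm\big|u(\cdot\pm sae_i)-u\mp sa\,\partial_iu\big| .
$$
The right side is $O(s^2)$ in $L^2$, because $u\in H^2_{\rm loc}$.

It follows that $s^{-2}\operatorname{dist}(u+sh+\frac12s^2w,K)$ is bounded in $L^2$. It tends to $0$ a.e. by Lemma 2.2(i), and hence in $L^1$. ∎

**Proposition 4.1** *The space $\mathcal D$ is dense in $\mathcal E$.*

**Proof.** The sets $O_j=\{x\in\Omega:\dim E(x)\ge j\}$ are open, with $O_0=\Omega$ and $O_{m+1}=\emptyset$. We prove by descending induction on $j$ that every $h\in\mathcal E$ vanishing q.e. outside $O_j$ lies in the closure of $\mathcal D$. The case $j=m+1$ is trivial.

*Truncation.* By (C2) there are $\varphi_k\in C_c^\infty(O_j)$ converging to $|h|$ in $H^1_0$. Then $r_k=\min(\varphi_k^+,|h|)$ also converges to $|h|$. Let $h_k$ be the pointwise projection of $h$ onto the ball of radius $\varphi_k^+$ centered at $0$. It is a Lipschitz function of $(h,\varphi_k)$, and it equals $r_kh/|h|$ where $h\ne0$. Consequently $h_k\in V$ and
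$$
|\nabla h_k|^2\le|\nabla r_k|^2+|\nabla h|^2-\big|\nabla|h|\big|^2 .
$$
As $h_k\to h$ in $L^2$, it follows that $h_k\to h$ in $V$. Also $h_k=\theta_kh$ with $0\le\theta_k\le1$, so $h_k\in\mathcal E$ and $\kappa(h-h_k)\to0$ by dominated convergence. We may therefore assume that $h$ is bounded, with compact support in $O_j$.

*Projection.* Using a smooth partition of unity, we may also assume that there are $g_1,\dots,g_j\in\mathcal D$ that are linearly independent at each point of a compact neighborhood of the support of $h$. Let $h'=\sum_a\phi_ag_a$ be the pointwise orthogonal projection of $h$ onto their span, extended by zero.

The Gram matrix of the $g_a$ is continuous, invertible and of class $H^1$ on that neighborhood. Hence the $\phi_a$ belong to $H^1\cap L^\infty$ and have compact support. Their mollifications $\phi_a^\varepsilon$ converge in $H^1$, and boundedly a.e. Since $g_a\in V\cap L^\infty$ and $\kappa(g_a)<\infty$, we get $\sum_a\phi_a^\varepsilon g_a\to h'$ in $\mathcal E$. Thus $h'$ lies in the closure of $\mathcal D$.

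At points of the support of $h$ where $\dim E(x)=j$, the vectors $g_a(x)$ span $E(x)$. So $h-h'$ vanishes q.e. outside $O_{j+1}$, and the induction hypothesis applies to it. ∎

## 5 Second order expansions

We first differentiate the metric projection, and then return to $(P_t)$. Let $(f_t)_{t\in I}$ be any family in $L^\infty$, and put $u_t=S(f_t)$. The objects of section 2 associated with $f_t$ carry the index $t$. For $g\in V^*$ consider the problem
$$
(Q_{t,g})\qquad\operatorname*{Min}_{h\in C_t}\ \|h\|^2-2\langle g,h\rangle+\Sigma_t(h).
$$
It is the counterpart of [4, (7.11)], and it makes no reference to a stratification. The next proposition holds for every closed convex $K\ni0$.

**Proposition 5.1** *Suppose that, at a point $t$, the derivatives $g=\dot f_t$ in $V^*$ and $\dot u_t$ in $V$ exist. Then $v(Q_{t,g})\ge-\langle g,\dot u_t\rangle$, and*
$$
\lim_{s\to0}\frac2{s^2}\langle\lambda_t,u_t-u_{t+s}\rangle=\langle g,\dot u_t\rangle-\|\dot u_t\|^2 . \tag{5.1}
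$$

**Proof.** Up to a term independent of $z$, the functional defining $S(f_t+sg)$ is
$$
J_s(z)=\langle\lambda_t,u_t-z\rangle+\tfrac12\|z-u_t\|^2-s\langle g,z-u_t\rangle .
$$
Its minimum $\chi(s)$ over $\Phi$ is concave in $s$, and $\chi(0)=0$. A supergradient of $\chi$ at $s$ is
$$
-\langle g,S(f_t+sg)-u_t\rangle=-s\langle g,\dot u_t\rangle+o(s),
$$
where we used that $S$ is nonexpansive. Hence $\chi(s)=-\frac12s^2\langle g,\dot u_t\rangle+o(s^2)$. Evaluating $J_s$ on the paths of Lemma 4.1 gives the inequality.

The point $u_{t+s}$ minimizes $J_s-\langle r_s,\cdot\rangle$ over $\Phi$, where $r_s=f_{t+s}-f_t-sg=o(s)$. Therefore $0\le J_s(u_{t+s})-\chi(s)\le\|r_s\|_*^2$. Substituting the definition of $J_s$ gives (5.1). ∎

**Theorem 5.1** *Let $K$ be Lipschitz stratified, for instance semi-algebraic. Let $I_0$ be the set of $t\in I$ such that $\|f_{t+s}-f_t\|_*=O(|s|)$ as $s\to0$. Then, for a.e. $t\in I_0$, the derivatives $g=\dot f_t\in V^*$ and $\dot u_t\in V$ exist, and:*

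*(i) $v(Q_{t,g})=-\langle g,\dot u_t\rangle$, and every minimizing sequence of $(Q_{t,g})$ converges to $\dot u_t$ in $V$.*

*(ii) $\dot u_t$ is the unique element of $\mathcal E_t$ such that*
$$
(\dot u_t,k)+\kappa_t(\dot u_t,k)=\langle g,k\rangle\qquad\text{for all }k\in\mathcal E_t . \tag{5.2}
$$

*(iii) $\langle\lambda_t,u_t-u_{t+s}\rangle=\frac12s^2\kappa_t(\dot u_t)+o(s^2)$.*

**Proof.** *Reduction to a Lipschitz trajectory.* The set $I_0$ is the union, over integers $N\ge1$, of the relatively closed sets
$$
\{t\in I:\ \|f_t\|_\infty\le N,\ \ \|f_r-f_t\|_*\le N|r-t|\ \text{ for all } r\in I \text{ with }|r-t|<1/N\}.
$$
It suffices to consider a compact subset $I'$ of one of them, of diameter less than $1/N$.

Extend $f|_{I'}$ and $u|_{I'}$ to maps $\tilde f,\tilde u$ on $\mathbb R$, affine on the bounded complementary intervals and constant on the other two. Both are $N$-Lipschitz. Moreover $\tilde u_t\in\Phi$ and $\|\Delta\tilde u_t\|_\infty\le2N$. At a density point $t$ of $I'$,
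$$
\|u_{t+s}-\tilde u_{t+s}\|\le2N\operatorname{dist}(t+s,I')=o(s),
$$
and likewise for $f$. So $\dot f_t$ and $\dot u_t$ exist for a.e. $t\in I'$, and they agree with the derivatives of $\tilde f$ and $\tilde u$. Theorem 3.1, applied to $\tilde u$ and to each stratum, shows that for a.e. $t\in I'$,
$$
\dot u_t(x)\in E_t(x)\quad\text{q.e.} \tag{5.3}
$$

*Lower estimate.* Let $j(t,x)$ be the dimension of the stratum containing $\tilde u_t(x)$. Translations are continuous in $L^1_{\rm loc}$. Hence there is a sequence $s_k\downarrow0$ along which $j(t+s_k,x)\to j(t,x)$ and $1_{I'}(t+s_k)\to1_{I'}(t)$ a.e.

These functions are integer valued. Thus, for a.e. $t\in I'$ and a.e. $x$, the point $u_{t+s_k}(x)$ lies in the stratum of $u_t(x)$ for all large $k$. By Lemma 3.1 it equals $u_t(x)+s_k\dot u_t(x)+o(s_k)$. Lemma 2.2(ii) then gives
$$
0\le\frac2{s_k^2}\,\lambda_t\cdot(u_t-u_{t+s_k})\longrightarrow-\lambda_t\cdot A_{u_t}(\dot u_t,\dot u_t)\quad\text{a.e. in }\Omega .
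$$
By Fatou's lemma and (5.1),
$$
\kappa_t(\dot u_t)\le\langle g,\dot u_t\rangle-\|\dot u_t\|^2 . \tag{5.4}
$$
Together with (5.3), this shows that $\dot u_t\in\mathcal E_t$.

*Conclusion.* Put $\Psi(h)=\|h\|^2-2\langle g,h\rangle+\kappa_t(h)$. Using in turn Proposition 5.1, Lemma 4.2, Proposition 4.1 and (5.4), we get
$$
-\langle g,\dot u_t\rangle\le v(Q_{t,g})\le\inf_{\mathcal D_t}\Psi=\inf_{\mathcal E_t}\Psi\le\Psi(\dot u_t)\le-\langle g,\dot u_t\rangle .
$$
Equality therefore holds throughout. So $\dot u_t$ minimizes $\Psi$ on $\mathcal E_t$, which is (ii). Equality in (5.4), combined with (5.1), is (iii).

Any sequence in $\mathcal D_t$ converging to $\dot u_t$ in $\mathcal E_t$ is minimizing for $(Q_{t,g})$. The objective of that problem is strongly convex, so all its minimizing sequences have the same limit in $V$. This proves (i). ∎

**Theorem 5.2** *Let $K$ be Lipschitz stratified, for instance semi-algebraic, and assume (F). For each $t\in I$ let $u_t$ be an optimal solution of $(P_t)$. Then, for almost every $t$ at which $\|u_{t+s}-u_t\|=O(|s|)$:*

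*(i) The value $v(Q_t)$ is finite, and the expansion (1.1) holds as $s\to0$.*

*(ii) The derivative $\dot u_t$ exists in $V$, and it is the limit of a minimizing sequence of $(Q_t)$.*

*(iii) The derivative $\dot u_t$ solves the following problem, whose optimal value is $v(Q_t)$:*
$$
\operatorname*{Min}_{h\in\mathcal E_t}\ D^2J(u_t,t)(h,1)^2-\int_\Omega\lambda_t\cdot A_{u_t}(h,h)\,dx . \tag{5.5}
$$

*If $F$ is convex in $y$, these assertions hold for a.e. $t\in I$, and the solution of (5.5) is unique.*

**Proof.** Put $f_t=-F_y(\cdot,u_t,t)$. At the parameters under consideration, $\|f_{t+s}-f_t\|_2=O(|s|)$. So the conclusions of Theorem 5.1 hold at almost all of them.

Let $\Psi$ now denote the objective of (5.5). Formula (2.3) with $z_s=u_{t+s}$, and Theorem 5.1(iii), give
$$
v(t+s)=v(t)+sD_tJ(u_t,t)+\tfrac12s^2\Psi(\dot u_t)+o(s^2).
$$
Applying (2.3) to the paths of Lemma 4.1 shows that $\Psi(\dot u_t)\le v(Q_t)$. By Lemma 4.2 and Proposition 4.1,
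$$
v(Q_t)\le\inf_{\mathcal D_t}\Psi=\inf_{\mathcal E_t}\Psi\le\Psi(\dot u_t).
$$
This proves (i) and (iii). Approximating $\dot u_t$ from $\mathcal D_t$ proves (ii).

If $F$ is convex in $y$, then $J(\cdot,t)$ and $\Psi$ are strongly convex. Since $F_{yt}$ is bounded, $t\mapsto u_t$ is then Lipschitz on $I$. ∎

## 6 Second order optimality conditions

We now fix the parameter and drop it from the notation, writing $D^2J(u)(h,h)$ for $D^2J(u,t)(h,0)^2$. For $p\in L^\infty$ consider
$$
(P^p)\qquad\operatorname*{Min}_{z\in\Phi}\ J^p(z):=J(z)-\langle p,z\rangle .
$$
A point $u$ is *stationary* for $(P^p)$ if $u=S(f)$ with $f=p-F_y(\cdot,u)$. It then has a multiplier $\lambda$, a critical cone $C$ and a function $\Sigma$.

Let $L>0$ bound the operator norm of $F_{yy}$. Let $W\subset L^\infty$ be a finite dimensional space whose $L^2$-orthogonal projection $\Pi$ satisfies
$$
L\|z-\Pi z\|_2^2\le\tfrac12\|z\|^2,\qquad z\in V . \tag{6.1}
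$$
Such spaces exist because $V$ embeds compactly in $L^2$.

**Theorem 6.1** *Let $K$ be Lipschitz stratified, for instance semi-algebraic, and assume (F) and (6.1). For Lebesgue almost every $p\in W$, and every stationary point $u$ of $(P^p)$, the following are equivalent:*

*(i) $u$ is a local minimizer of $(P^p)$ for the norm of $V$.*

*(ii) $D^2J(u)(h,h)-\sigma(\lambda,T^2_{\mathcal K}(u,h))\ge0$ for all $h\in C$.*

*(iii) There is $c>0$ such that $D^2J(u)(h,h)-\sigma(\lambda,T^2_{\mathcal K}(u,h))\ge c\|h\|^2$ for all $h\in C$.*

*(iv) There is $c>0$ such that $J^p(z)\ge J^p(u)+c\|z-u\|^2$ for all $z\in\Phi$ near $u$.*

**Proof.** For every $p$, Lemma 4.1 and (2.3) give the implications (i)⇒(ii) and (iv)⇒(iii). Clearly (iv)⇒(i) and (iii)⇒(ii). It remains to prove (ii)⇒(iv) for a.e. $p$.

*A convexified problem.* Put $\hat J(z)=J(z)+\frac L2\|\Pi z\|_2^2$. By (6.1), $D^2\hat J(z)(h,h)\ge\frac12\|h\|^2$. For $q\in W$, let $u^q$ minimize $\hat J-\langle q,\cdot\rangle$ over $\Phi$. The map $q\mapsto u^q$ is Lipschitz, and
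$$
u^q=S(f^q),\qquad f^q=q-F_y(\cdot,u^q)-L\Pi u^q\in L^\infty .
$$
For $g\in V^*$, let $R_qg$ be the solution $h\in\mathcal E^q$ of
$$
D^2\hat J(u^q)(h,k)+\kappa^q(h,k)=\langle g,k\rangle\qquad\text{for all }k\in\mathcal E^q .
$$
By (5.2), on each line in $W$ with direction $g$, the derivative of $q\mapsto u^q$ equals $R_qg$ almost everywhere.

To apply Fubini's theorem we check that $q\mapsto R_qg$ is measurable. By Proposition 4.1,
$$
\langle g,R_qg\rangle=\sup_h\big\{2\langle g,h\rangle-D^2\hat J(u^q)(h,h)-\kappa^q(h)\big\}.
$$
Here $h$ may be restricted to the finite sums $\sum\phi_aX_a(u^q)+\sum\phi_i'\,\partial_iu^q$, with coefficients in a fixed countable dense subset of $C_c^\infty(\Omega)$. The map $q\mapsto u^q$ is continuous into $C^1_{\rm loc}$ by (2.2), and $q\mapsto\lambda^q$ is weakly continuous into $L^2$. So each of these countably many terms is measurable in $q$. Polarization and the Pettis theorem give the claim.

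By the theorems of Rademacher and Fubini, there is a null set $W_0\subset W$ outside which $q\mapsto u^q$ is differentiable, with derivative $R_q|_W$.

*The exceptional perturbations.* Define the Lipschitz map $\Gamma:W\to W$ by $\Gamma(q)=q-L\Pi u^q$. If $u$ is stationary for $(P^p)$, then $u=u^q$ and $p=\Gamma(q)$ for $q=p+L\Pi u$. By the area formula, $\Gamma$ maps both $W_0$ and $\{q\notin W_0:\det D\Gamma(q)=0\}$ to null sets.

Take $p$ outside these two images, and let $u=u^q$ satisfy (ii). The operator $B=\Pi R_q|_W$ is symmetric for the $L^2$ scalar product, and $1/L$ is not one of its eigenvalues.

*Quadratic growth.* Suppose $Bg=\beta g$ with $\|g\|_2=1$ and $\beta>1/L$. Then $h=R_qg\in\mathcal E$ satisfies
$$
D^2J(u)(h,h)+\kappa(h)=\langle g,h\rangle-L\|\Pi h\|_2^2=\beta-L\beta^2<0 .
$$
By Proposition 4.1 and Lemma 4.2, this contradicts (ii). Hence there is $L'>L$ such that all eigenvalues of $B$ are less than $1/L'$.

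For $z\in\Phi$ put $\varphi(z)=\hat J(z)-\hat J(u)-\langle q,z-u\rangle$. Then $\varphi(z)\ge\frac14\|z-u\|^2$, and
$$
J^p(z)-J^p(u)=\varphi(z)-\tfrac L2\|\Pi(z-u)\|_2^2 .
$$
The function $\psi(g)=\max_{z\in\Phi}\{\langle g,z-u\rangle-\varphi(z)\}$ on $W$ vanishes at $0$. Its gradient is $\Pi(u^{q+g}-u)=Bg+o(\|g\|_2)$. Thus $\psi(g)\le\|g\|_2^2/(2L')$ for small $g$.

Choosing $g=L'\Pi(z-u)$ gives $\varphi(z)\ge\frac{L'}2\|\Pi(z-u)\|_2^2$ for $z$ near $u$. Consequently
$$
J^p(z)-J^p(u)\ge(1-L/L')\,\varphi(z)\ge\tfrac14(1-L/L')\|z-u\|^2,
$$
which is (iv). ∎

## 7 Applications and examples

We conclude by making the formula explicit for semi-definite constraints, and by showing that some assumption on $K$ is necessary.

### 7.1 The semi-definite obstacle problem

Let $K=\mathcal S^d_+$ be the cone of positive semi-definite $d\times d$ matrices, with the trace scalar product. For $f,g\in L^\infty(\Omega;\mathcal S^d)$ consider
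$$
\operatorname*{Min}_{U\in H^1_0(\Omega;\mathcal S^d)}\ \int_\Omega\Big(\tfrac12|\nabla U|^2-\operatorname{tr}\big((f+tg)U\big)\Big)dx\quad\text{subject to }U\succeq0\text{ a.e.}
$$
Let $U_t$ be the solution, and put $\Lambda_t=-\Delta U_t-f-tg\succeq0$. Let $U_t^\dagger$ be the pointwise Moore–Penrose inverse, and let $\pi_t(x)$ be the orthogonal projection onto $\ker U_t(x)$.

**Corollary 7.1** *For all $f,g\in L^\infty(\Omega;\mathcal S^d)$ and a.e. $t\in\mathbb R$, the derivative $\dot U_t$ is the unique solution of*
$$
\operatorname*{Min}_{H\in H^1_0(\Omega;\mathcal S^d)}\ \int_\Omega\Big(|\nabla H|^2+2\operatorname{tr}(\Lambda_tHU_t^\dagger H)-2\operatorname{tr}(gH)\Big)dx\quad\text{subject to }\pi_tH\pi_t=0\text{ q.e.}
$$
*The optimal value of this problem is $v''(t)$.*

**Proof.** Stratify $K$ by rank. If $\pi$ is the projection onto $\ker Y$, then
$$
T(Y)=\{MY+YM^T:M\in\mathbb R^{d\times d}\}=\{H:\pi H\pi=0\}.
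$$
So the fields $Y\mapsto MY+YM^T$, multiplied by cutoff functions, provide a family $\mathcal X$. Since $U_t$ is $C^1$ and $U_t\succeq0$, we have $\pi_t(\partial_iU_t)\pi_t=0$ everywhere. Thus $E_t(x)=T(U_t(x))$ for all $x$.

The curve $(\mathrm{Id}+sM)Y(\mathrm{Id}+sM)^T$ stays in the stratum of $Y$ for small $s$. Its velocity at $0$ is $H=MY+YM^T$, and its acceleration is $2MYM^T$. If $\Lambda$ is symmetric and $\Lambda Y=0$, it follows that
$$
\operatorname{tr}\big(\Lambda A_Y(H,H)\big)=2\operatorname{tr}(\Lambda MYM^T)=2\operatorname{tr}(\Lambda HY^\dagger H).
$$
The result now follows from Theorem 5.2. ∎

The curvature integrand is Shapiro's finite dimensional sigma term [19], used in [4, section 7.3]. The factor $U_t^\dagger$ is unbounded near the points where the rank of $U_t$ drops. The corollary requires no information about the set of such points.

### 7.2 A convex set with hidden curvature

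**Proposition 7.1** *Let $\Omega=(-1,2)$. There are a closed convex set $K\subset\mathbb R^2$ with $C^1$ boundary and $0\in K$, and a curve $(f_t)_{0<t<1}$ bounded in $L^\infty$ and Lipschitz in $V^*$, such that assertion (i) of Theorem 5.1 fails for a.e. $t$.*

**Proof.** *The set.* Let $\rho_1$ and $\rho_2$ be the laws of $\sum_{k\ge1}\alpha_k6^{-k}$, where the digits $\alpha_k$ are independent and uniform on $\{0,1\}$ and on $\{0,2,4\}$ respectively. Then $\rho_1*\rho_2$ is Lebesgue measure on $[0,1]$.

Define $\psi$ by $\psi(0)=0$ and $\psi'(a)=\rho_2((-\infty,a])$, and let $K$ be its epigraph. The function $\psi'$ is continuous, and locally constant outside a closed null set. It varies by at most $2\cdot3^{-k}$ on intervals of length $6^{-k}$.

*The trajectory.* Construct a Cantor set $G\subset[0,1]$ by removing, at step $k\ge1$, a middle interval of length $\ell_k=\frac15(5/12)^k$ from each of the $2^{k-1}$ remaining intervals. Then $|G|=1/2$. For $x\in G$ with binary address $(\alpha_k)$, put $\varepsilon(x)=\sum\alpha_k6^{-k}$. The image of Lebesgue measure on $G$ under $\varepsilon$ is $\frac12\rho_1$, so
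$$
\int_G\psi'(t-\varepsilon(x))\,dx=t/2,\qquad0<t<1 . \tag{7.1}
$$
For $x\in G$, with $a=t-\varepsilon(x)$, define
$$
u_t(x)=(a,\psi(a)),\qquad\lambda_t(x)=(\psi'(a),-1).
$$
Put $\lambda_t=0$ off $G$, and $u_t(-1)=u_t(2)=0$. On each component of $\Omega\setminus G$, let $u_t$ run along the segment between its end values, with the rescaled profile $3r^2-2r^3$. Then $u_t$ takes values in $K$.

On a gap of step $k$,
$$
|\partial_x^2u|\le c\,6^{-k}/\ell_k^2\le c',\qquad|\partial_t\partial_xu|\le c\,3^{-k}/\ell_k\le c',
$$
and $\partial_xu$ vanishes at both ends. The same bounds by $c'$ hold on the two outer intervals. The oscillations of $u_t$ on the $2^k$ intervals left after step $k$ add up to $O(3^{-k})$. Hence $u_t$ is a primitive of the function equal to $\partial_xu$ on the gaps and to $0$ on $G$, and this function is Lipschitz.

So $u_t$ is bounded in $W^{2,\infty}$, and $t\mapsto u_t$ is Lipschitz in $V$. By (7.1) and the monotonicity of $\psi'$, the map $t\mapsto\lambda_t$ is Lipschitz in $L^1\subset V^*$. The loads $f_t=\lambda_t-\partial_x^2u_t$ therefore have the required properties, and $u_t=S(f_t)$.

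*The two curvatures.* By (7.1), for small $s$,
$$
\langle\lambda_t,u_t-u_{t+s}\rangle=\int_G\big(\psi(a+s)-\psi(a)-s\psi'(a)\big)dx=s^2/4 .
$$
So (5.1) gives $\langle g,\dot u_t\rangle-\|\dot u_t\|^2=1/2$ for a.e. $t$, where $g=\dot f_t$.

On the other hand, for a.e. $t$ the set $K$ coincides with a half-plane near $u_t(x)$ for a.e. $x\in G$. Let $h\in C_t$ and $w\in T^2_{\mathcal K}(u_t,h)$. Then $s^{-2}\operatorname{dist}(u_t+sh,K)$ is bounded by $|w|/2$ plus a function tending to $0$ in $L^1$. At a.e. $x\in G$ it vanishes for small $s$. Hence $1_{\Omega\setminus G}\,w$ also belongs to $T^2_{\mathcal K}(u_t,h)$, and $\Sigma_t(h)=0$.

Thus $\Sigma_t$ takes only the values $0$ and $+\infty$ on $C_t$. Assertion (i) of Theorem 5.1 would give $\|\dot u_t\|^2-2\langle g,\dot u_t\rangle=-\langle g,\dot u_t\rangle$, which contradicts $\langle g,\dot u_t\rangle-\|\dot u_t\|^2=1/2$. ∎
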